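\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newcommand{\SG}{\mathrm{SG}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p^*}

\newtheorem{theo}{Theorem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ex}[theo]{Example}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}

\title[Repeated Frobenius numbers and $m$-irreducibility]{Repeated Frobenius numbers and $m$-irreducibility of numerical semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{numerical semigroups, irreducibility, multiplicity, integer programming, worst-case analysis.}
\subjclass[2020]{20M14, 90C10, 11B30}

\begin{document}

\begin{abstract}
Blanco and Puerto proposed a compact integer program for minimally decomposing a numerical semigroup with multiplicity $m$ into $m$-irreducible ones. The program allows one component for each Frobenius number. First, we show that it is not exact for any $m\ge6$, and that its worst-case ratio is exactly $\frac12\lfloor m/2\rfloor$ for $m\ge4$. If $c$ components are allowed for each Frobenius number, the worst-case ratio has order $1+m/c$. Then, we study how often a Frobenius number must be repeated in a minimal decomposition. It never occurs more than $\lfloor m/2\rfloor$ times. For every $m$ it can be forced to occur $m/8-O(1)$ times, and for prime $m$ it can be forced to occur $(1/2-o(1))m$ times. If the Kunz-coordinates are bounded, it occurs only $o(m)$ times. Finally, we prove that an intersection of symmetric numerical semigroups with multiplicity $m$ and a common Frobenius number is an intersection of at most $\lfloor m/2\rfloor$ such semigroups, and that this is sharp for every $m\ge2$.
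\end{abstract}

\maketitle

\section{Introduction}

An integer programming model for an algebraic problem usually rests on a structural statement that tells where an optimal solution may be sought. This paper examines one such statement, from the theory of numerical semigroups, and measures how far it is from being true.

A numerical semigroup is a submonoid of the nonnegative integers $\Z_+$ with finite complement. Its least positive element is its multiplicity, and the largest integer outside it is its Frobenius number. It is irreducible if it is not the intersection of two strictly larger numerical semigroups. Requiring all three semigroups to have multiplicity $m$ gives the notion of $m$-irreducibility of Blanco and Rosales \cite{BlR}. Every numerical semigroup $S$ with multiplicity $m$ is an intersection of $m$-irreducible ones, and we write $\rr(S)$ for the least number of components.

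Rosales and Branco bounded the length of decompositions into irreducibles \cite{RB1}, and studied intersections of symmetric semigroups with a common Frobenius number \cite{RB2}. Bogart and Seyed Fakhari \cite{BS} proved that the minimal length is unbounded, and can be $m-1$ for prime $m$. Garc\'ia-S\'anchez \cite{GS} and Garc\'ia-S\'anchez and O'Neill \cite{GO} studied the set of all lengths of irredundant decompositions. The lower bounds in \cite{RB1,BS} work by forcing many \emph{different} Frobenius numbers among the components. Our question is how many components can be forced to have the \emph{same} Frobenius number.

This question comes from the work of Blanco and Puerto \cite{BP}, which we cite in its arXiv version of January 2011. Their compact model reserves one block of variables for each special gap $h>m$ of $S$, and that block describes a component with Frobenius number $h$. Their heuristic also computes one component for each special gap. It is stated in \cite[Section 6]{BP} that the optimal value of the model is $\rr(S)$, which presupposes that no Frobenius number has to be repeated. We show that this fails for every $m\ge6$, and that the worst-case ratio of the model is exactly $\frac12\lfloor m/2\rfloor$ for $m\ge4$.

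The natural way to improve the model is to include $c$ copies of each block. Our main results say how large $c$ must be. Let $\rho(m)$ be the least $c$ such that every numerical semigroup with multiplicity $m$ has a minimal decomposition in which no Frobenius number occurs more than $c$ times. We prove that
$$
\Big\lfloor\frac{m-13}{8}\Big\rfloor\le\rho(m)\le\Big\lfloor\frac m2\Big\rfloor\quad\text{for all $m\ge2$},\qquad
\rho(p)=\Big(\frac12-o(1)\Big)p\quad\text{for primes $p\to\infty$}.
$$
With $c$ copies, the worst-case ratio lies between $(m-5)/(16c+8)$ and $1+m/(4c)$. The asymptotic constant of $\rho(m)$ for general composite $m$ is left undetermined. The size of the Kunz-coordinates also matters. For prime $p$, coordinates of size $O(\varepsilon^{-1}\log p)$ suffice to force $(1/2-\varepsilon)p$ repetitions, whereas bounded coordinates allow only $o(m)$.

We also obtain an exact result for the ISYGM-semigroups introduced in \cite{BP}, which are the intersections of symmetric semigroups with a common multiplicity $m$ and a common Frobenius number. Counting special gaps shows that $m-1$ such components suffice. We prove that the optimal bound is $\lfloor m/2\rfloor$ for every $m\ge2$.

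Section \ref{sec:pre} collects the results that we use. In Section \ref{sec:up} we prove the general upper bounds, and in Section \ref{sec:model} we find the worst case of the compact model. Section \ref{sec:force} gives a way of forcing repetitions and applies it to arbitrary multiplicities. Section \ref{sec:prime} deals with prime multiplicities and with the size of the Kunz-coordinates. Finally, Section \ref{sec:sym} treats ISYGM-semigroups.

\section{Preliminaries}\label{sec:pre}

Throughout, $m\ge2$, and $\langle A\rangle$ is the submonoid of $\Z_+$ generated by $A$. We say that a set \emph{misses} the integers that do not belong to it. The Frobenius number of $S$ is $\F(S)$. If $S$ has multiplicity $m$, its \emph{Kunz-coordinates} $x_1,\dots,x_{m-1}$ are defined by letting $mx_i+i$ be the least element of $S$ congruent to $i$ modulo $m$. Thus $\max_ix_i=\lceil\F(S)/m\rceil$.

A gap $h$ of $S$ is \emph{special} if $2h\in S$ and $h+s\in S$ for all nonzero $s\in S$. The set of special gaps greater than $m$ is $\SG_m(S)$. The semigroups to be decomposed are always assumed different from $\{0,m,\rightarrow\}$, so that $\F(S)\in\SG_m(S)$.

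\begin{prop}[\cite{BlR}, Theorem 3, Proposition 6, Lemma 24 and Remark 25]\label{prop:known}
Let $S$ and $T$ be numerical semigroups with multiplicity $m$, and let $F=\F(T)$.
\begin{enumerate}
\item $T$ is $m$-irreducible if and only if it is maximal among the numerical semigroups with multiplicity $m$ and Frobenius number $F$.
\item Suppose that $T$ is $m$-irreducible. If $m<F<2m$, then $T=\{0,m,\rightarrow\}\setminus\{F\}$. If $F>2m$, then $T$ is irreducible.
\item A finite family of oversemigroups of $S$ with multiplicity $m$ has intersection $S$ if and only if each element of $\SG_m(S)$ is missed by one of them. Moreover, $\#\SG_m(S)\le m-1$.
\end{enumerate}
\end{prop}

Recall from \cite{RG} that $T$ is irreducible if and only if it contains exactly one of $a$ and $\F(T)-a$ for each integer $a\ne\F(T)/2$. It is \emph{symmetric} if, in addition, $\F(T)$ is odd. Thus, to build a component that misses $a$ and has Frobenius number $F$, one adjoins $F-a$ and applies the following lemma. This standard device is used in \cite{RB1}.

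\begin{lem}\label{lem:complete}
Let $U$ be a submonoid of $\Z_+$ with least positive element $m$, and let $F>m$ be an integer not in $U$. Then $U$ is contained in an $m$-irreducible numerical semigroup with Frobenius number $F$.
\end{lem}

\begin{proof}
Adjoin all integers greater than $F$ to $U$, and apply Proposition \ref{prop:known}(1).
\end{proof}

\begin{defi}
Let $S$ have multiplicity $m$. A \emph{decomposition} of $S$ is an expression of $S$ as an intersection of $m$-irreducible numerical semigroups. It is \emph{minimal} if it has the least possible length $\rr(S)$. For $c\ge1$ we define:
\begin{itemize}
\item $\rr_c(S)$, the least length of a decomposition in which no Frobenius number occurs more than $c$ times;
\item $\rr_c^*(S)$, the least length of such a decomposition whose Frobenius numbers all lie in $\SG_m(S)$;
\item $\rho(S)$, the least $c$ such that $\rr_c(S)=\rr(S)$.
\end{itemize}
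Then $\rho(m)$ is the maximum of $\rho(S)$ over the semigroups with multiplicity $m$.
\end{defi}

Taking one component for each special gap gives $\rr(S)\le\rr_c(S)\le\rr_c^*(S)\le m-1$. We prove upper bounds for $\rr_c^*$ and lower bounds for $\rr_c$, so that each bound applies to both.

\section{Components that share a Frobenius number}\label{sec:up}

The following fact underlies the models of \cite{BP}. The argument given in Section 2 of that paper adjoins to a component its Frobenius number, which need not preserve $m$-irreducibility, so we include a proof.

\begin{lem}\label{lem:special}
Every $S$ with multiplicity $m$ has a minimal decomposition whose Frobenius numbers lie in $\SG_m(S)$.
\end{lem}

\begin{proof}
Let $T$ be a component of a minimal decomposition with $F=\F(T)\notin\SG_m(S)$. The set $A=\SG_m(S)\setminus T$ is nonempty and lies strictly between $m$ and $F$. Hence $F>2m$ and $T$ is irreducible. Let $F'$ be the largest gap of $S$ of the form $jF+s$, with $j\ge1$ and $s\in S$. By maximality $F'$ is special. Therefore $F'\neq F$, and so $F'\ge F+m$.

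Suppose that $F'=s_0+\sum_{i=1}^n(F'-a_i)$ with $s_0\in S$ and $a_i\in A$. Then $n\ge2$, because $F'$ and the $a_i$ are gaps of $S$. From $(n-1)F'\le\sum a_i<nF$ we get $F'<2F$, so $F'=F+s$ with $0\ne s\in S$. Hence
$$
F=s_0+(n-1)s+\sum_{i=1}^n(F-a_i).
$$
Each $F-a_i$ belongs to $T$ or equals $F/2$, and the latter happens at most once since $s>0$. Thus $F$ or $F/2$ belongs to $T$, which is impossible.

So Lemma \ref{lem:complete} applies to $S+\langle F'-A\rangle$ and $F'$. The resulting semigroup misses $A$, and it can replace $T$ by Proposition \ref{prop:known}(3).
\end{proof}

The next lemma comes from pairing opposite residue classes.

\begin{lem}\label{lem:half}
Let $T_1,\dots,T_n$ be $m$-irreducible numerical semigroups with the same Frobenius number $F$. Then $U=T_1\cap\dots\cap T_n$ is the intersection of at most $\lfloor m/2\rfloor$ $m$-irreducible numerical semigroups with Frobenius number $F$.
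\end{lem}

\begin{proof}
If $F<2m$, all the $T_l$ coincide. Let $F>2m$. For $1\le i\le m-1$, let $b_i$ be the least element of $T_1\cup\dots\cup T_n$ congruent to $i$ modulo $m$. The monoid $U+\langle b_i\rangle$ lies in some $T_l$, so it misses $F$. Since $b_i+b_{m-i}$ is a multiple of $m$,
$$
U+\langle b_i,b_{m-i}\rangle=(U+\langle b_i\rangle)\cup(U+\langle b_{m-i}\rangle).
$$
For $1\le i\le\lfloor m/2\rfloor$, Lemma \ref{lem:complete} gives an $m$-irreducible $T_i'$ with Frobenius number $F$ containing this monoid. The union of the $T_i'$ contains every $T_l$.

Let $a$ be a gap of $U$. If $a=F/2$, every $T_i'$ misses it. Otherwise $F-a$ lies in some $T_l$, hence in some $T_i'$, and this $T_i'$ misses $a$. Thus $U=\bigcap_iT_i'$.
\end{proof}

\begin{cor}\label{cor:half}
No Frobenius number occurs more than $\lfloor m/2\rfloor$ times in a minimal decomposition. Consequently, $\rr^*_{\lfloor m/2\rfloor}(S)=\rr(S)$ and $\rho(m)\le\lfloor m/2\rfloor$.
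\end{cor}

With fewer repetitions allowed, the loss can be bounded as follows.

\begin{prop}\label{prop:upper}
Let $S$ have multiplicity $m$, and let $k=\rr(S)$. Then
$$
\rr_c^*(S)\le\Big(1+\frac{m}{4c}\Big)k\qquad\text{and}\qquad \rr_1^*(S)\le\max\Big\{k,\Big\lfloor m\Big(1-\frac1k\Big)\Big\rfloor\Big\}.
$$
\end{prop}

\begin{proof}
Take a decomposition as in Lemma \ref{lem:special}, and put $t=\#\SG_m(S)$. We may assume that $c<k$. Some $c$ of the components together miss at least $ct/k$ elements of $\SG_m(S)$. Keep them, and for each $h\in\SG_m(S)$ that they all contain, add a component with Frobenius number $h$. The added Frobenius numbers differ from one another and from those kept. Hence $\rr_c^*(S)\le c+t(k-c)/k$. The first bound follows from $(k-c)/k^2\le1/(4c)$.

If the $k$ Frobenius numbers are distinct, then $\rr_1^*(S)=k$. Otherwise some element of $\SG_m(S)$ is missed twice, so one component misses at least $(t+1)/k$ of them. Keeping this component gives $\rr_1^*(S)\le(t+1)(1-1/k)\le m(1-1/k)$.
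\end{proof}

\section{The worst case of the compact model}\label{sec:model}

We recall the model ${\rm CIP}^m(x)$ of \cite[Section 6]{BP}, where $x$ is the Kunz-coordinates vector of $S$. For each $h\in\SG_m(S)$ it has a block of integer variables and a binary variable that selects the block. A selected block describes an oversemigroup $T_h$ of $S$ with multiplicity $m$ that misses $h$. The number of gaps of $T_h$ must be $\lceil(h+1)/2\rceil$ if $h>2m$, and $m$ if $h<2m$. Each element of $\SG_m(S)$ must be missed by a selected $T_h$, and the number of selected blocks is minimized.

A semigroup with multiplicity $m$ that misses $h$ already has at least the prescribed number of gaps in $[1,h]$. So the conditions say exactly that $T_h$ is $m$-irreducible with Frobenius number $h$. Therefore \emph{the optimal value of ${\rm CIP}^m(x)$ is $\rr_1^*(S)$}. With $c$ copies of each block, it is $\rr_c^*(S)$.

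\begin{theo}\label{theo:ratio}
If $m\le5$, then $\rr_1^*(S)=\rr(S)$ for every $S$ with multiplicity $m$. For every $m\ge4$,
$$
\max_S\frac{\rr_1(S)}{\rr(S)}=\max_S\frac{\rr_1^*(S)}{\rr(S)}=\frac12\Big\lfloor\frac m2\Big\rfloor,
$$
where $S$ ranges over the numerical semigroups with multiplicity $m$. Both maxima are attained at the Kunz-coordinates vector $(2,\dots,2,3)$.
\end{theo}

\begin{proof}
Let $k=\rr(S)$. By Proposition \ref{prop:upper}, $\rr_1^*(S)>k$ requires $k\ge2$ and $m\ge k(k+1)/(k-1)\ge6$. In that case the ratio is at most $\lfloor m(1-1/k)\rfloor/k$. For $k=2$ this is the stated value. For $k\ge3$ it is at most $2m/9$, which does not exceed $\frac12\lfloor m/2\rfloor$ unless $m=7$. For $m=7$ and $k\ge3$ it is at most $4/3<3/2$.

Now let $m\ge4$, $F=3m-1$ and $S=\{0,m,2m,\rightarrow\}\setminus\{F\}$. Its Kunz-coordinates are $(2,\dots,2,3)$. We have $\SG_m(S)=\{F\}\cup B_1\cup B_2$, where
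$$
B_1=\{b\in\Z:m<b<F/2\},\qquad B_2=F-B_1,\qquad \#B_1=\lfloor m/2\rfloor-1.
$$
Each monoid $S+\langle B_i\rangle$ misses $F$. By Lemma \ref{lem:complete} it lies in an $m$-irreducible $T_i$ with Frobenius number $F$, which misses $F-B_i$. Hence $S=T_1\cap T_2$. Since $S\ne T_1$ and $\F(S)=\F(T_1)$, the semigroup $S$ is not $m$-irreducible, so $\rr(S)=2$.

A decomposition with distinct Frobenius numbers has exactly one component with Frobenius number $F$. That component contains one element of each pair $\{b,F-b\}$ with $b\in B_1$. Every other component has Frobenius number below $2m$, and so has at most one gap greater than $m$. Thus $\rr_1(S)\ge1+\#B_1=\lfloor m/2\rfloor$.
\end{proof}

The count by complementary pairs in the last paragraph is close to the one in \cite[Lemma 3.2]{GO}.

\begin{ex}
For $m=6$ we obtain
$$
S=\langle6,13,14,15,16,23\rangle=\langle6,7,8\rangle\cap\langle6,9,10,13,14\rangle .
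$$
Both components are symmetric with Frobenius number $17$, and $\SG_6(S)=\{7,8,9,10,17\}$. Here $\rr(S)=2$, while the compact model returns $3$.
\end{ex}

The heuristic of \cite[Section 5]{BP} returns between $\rr_1^*(S)$ and $m-1$ components. For $m\ge4$ its worst-case ratio therefore lies between $\frac12\lfloor m/2\rfloor$ and $\frac12(m-1)$, however its subproblems are solved.

\section{Forcing a Frobenius number to repeat}\label{sec:force}

The remaining constructions share a common setting. Let $\Omega$ be a finite set of positive integers not divisible by $m$, which we call \emph{obstacles}. Let $F>2m$ be an odd integer, not divisible by $m$, with $F>2z$ for all $z\in\Omega$. Put
$$
S_0=\langle m\rangle\cup(F-\Omega+\langle m\rangle)\cup\{F+1,\rightarrow\}.
$$
The elements of $S_0$ outside $\langle m\rangle$ exceed $F/2$. Hence $S_0$ is a numerical semigroup with multiplicity $m$ and Frobenius number $F$.

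A set $B$ of integers greater than $m$ is \emph{admissible} if $\langle\{m\}\cup B\rangle$ is disjoint from $\Omega\cup\{F\}$. This is equivalent to $F\notin S_0+\langle B\rangle$. By Lemma \ref{lem:complete}, it holds if and only if $S_0\cup B$ lies in a symmetric semigroup with multiplicity $m$ and Frobenius number $F$.

\begin{defi}
Let $B_1,\dots,B_k$ be disjoint admissible subsets of the interval $(m,F/2)$. They form a \emph{rigid} family if the following holds. Whenever an $m$-irreducible $T\supseteq S_0$ misses $F-b$ and $F-b'$, for distinct $b,b'\in\bigcup_lB_l$, we have $\F(T)=F$ and $b,b'$ lie in the same $B_l$.
\end{defi}

\begin{lem}\label{lem:rigid}
Suppose that there is a rigid family of $k$ sets, each of size $s\ge2$. Then there is an $S$ with multiplicity $m$ and Frobenius number $F$ such that
$$
\rr(S)=\rho(S)=k\qquad\text{and}\qquad\rr_c(S)\ge c+(k-c)s\quad\text{for }1\le c\le k.
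$$
All components of every minimal decomposition of $S$ have Frobenius number $F$.
\end{lem}

\begin{proof}
Choose symmetric semigroups $T_l\supseteq S_0\cup B_l$ with multiplicity $m$ and Frobenius number $F$, and let $S=\bigcap_lT_l$. Then $\rr(S)\le k$, and the $ks$ numbers $F-b$, with $b\in\bigcup_lB_l$, are gaps of $S$. A component with Frobenius number $F$ misses at most $s$ of them, and any other component misses at most one. So a decomposition with exactly $j\le k$ components of the first kind has length at least $j+(k-j)s$. All the assertions follow.
\end{proof}

Rigidity will be checked with the following lemma.

\begin{lem}\label{lem:test}
Let $b\ne b'$ be integers in $(m,F/2)$, and let $T\supseteq S_0$ be $m$-irreducible and miss $F-b$ and $F-b'$. Write $\F(T)=F-e$. Then $0\le e\le\min\{b,b'\}$, both $b-e$ and $b'-e$ belong to $T$, and
\begin{equation}\label{eq:obst}
z-e\notin T\quad\text{for all }z\in\Omega.
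\end{equation}
If moreover $b,b'<2m$ and $\{1,\dots,m-1\}\subseteq\Omega$, then $e=0$.
\end{lem}

\begin{proof}
The bounds on $e$ are clear. Since $T$ has two gaps greater than $m$, it is irreducible. Both gaps exceed $\F(T)/2$, so $b-e,b'-e\in T$. Also $F-z\in T$ and $(F-z)+(z-e)=\F(T)$, which gives \eqref{eq:obst}.

Under the additional hypotheses, \eqref{eq:obst} excludes $1\le e\le m-1$, because $0\in T$. If $e\ge m$, then $b-e$ and $b'-e$ are two distinct elements of $T$ below $m$, which is impossible.
\end{proof}

Our first rigid families come from a concave piecewise linear function, with one linear piece for each component.

\begin{theo}\label{theo:blocks}
Let $k\ge1$, $s\ge2$ and $m\ge4(k+1)s+5$. There is a numerical semigroup $S$ with multiplicity $m$ such that $\rr(S)=\rho(S)=k$ and $\rr_c(S)\ge c+(k-c)s$ for $1\le c\le k$.
\end{theo}

\begin{proof}
The open interval $((m+1)/4,m/2)$ contains at least $(m-5)/4$ integers. Choose $(k+1)s$ consecutive ones, call this set $I$, and cut it into intervals $I_0,\dots,I_k$ of $s$ integers each. Put
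$$
\gamma_l=\min I_l+\max I_l,\qquad L_l(i)=(2i-\gamma_l)^2-4i^2,\qquad\psi(i)=\min_lL_l(i).
$$
Each $L_l$ is an affine function of $i$. For $i\in I_l$, the minimum is attained by $L_l$ and by no other.

Let $N$ be a large even integer; below, $O(1)$ means bounded independently of $N$. Put $F=9Nm+1$ and $b_i=i+m(2N+\psi(i))$ for $i\in I$. The obstacles are:
\begin{itemize}
\item[(a)] $b_i-m$ and $2b_i-m$, for $i\in I$;
\item[(b)] $b_i+b_j$, for $i$ and $j$ in different intervals $I_l$;
\item[(c)] $u+3Nm$, for $u\in\{1,\dots,m-1\}\setminus I$.
\end{itemize}
They are at most $4Nm+O(1)<F/2$. None is divisible by $m$, since $I+I\subseteq(m/2,m)$. At most one $I_l$ satisfies $\min I_l\le(m+1)/3\le\max I_l$. Choose $k$ intervals that do not, and for these put $B_l=\{b_i:i\in I_l\}$. By Lemma \ref{lem:rigid}, it suffices to show that they form a rigid family.

\emph{Admissibility.} Let $w$ be a sum of $n$ elements of $B_l$ and an element of $\langle m\rangle$. If $n=0$, then $w$ is not an obstacle. If $n=1$, then $w\ge b_i$ and $w\equiv i\pmod m$ for some $i\in I$, and the only obstacle in this class is $b_i-m$. If $n\ge3$, then $w$ exceeds all obstacles.

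Let $n=2$, with summands $b_u$ and $b_v$. Then $w$ exceeds the obstacles $b_i-m$ and those in (c). If $w\equiv2b_i-m$, then $2i=u+v$, so $i\in I_l$ and $w\ge b_u+b_v=2b_i$. If $w$ is congruent to an obstacle $b_i+b_j$ in (b), then $i+j=u+v$, and one of $i,j$ lies outside $I_l$. Hence
$$
\psi(i)+\psi(j)<L_l(i)+L_l(j)=L_l(u)+L_l(v)=\psi(u)+\psi(v),
$$
and $w>b_i+b_j$. So $w$ is never an obstacle.

If $w=F$, then $1\le n\le4$ and the $n$ indices add up to $1$ modulo $m$. For $n\le2$ their sum lies in $(1,m)$, and for $n=4$ it lies in $(m+1,2m)$. For $n=3$ it would have to equal $m+1$, which the choice of $I_l$ excludes.

\emph{Rigidity.} Apply Lemma \ref{lem:test} to $b_i\ne b_j$, and let $u\in\{0,\dots,m-1\}$ be the residue of $e$. Suppose first that $u\ne0$. We claim that, after possibly exchanging $i$ and $j$, there is an $n\ge0$ such that $e+n(b_i-e)$ is at most $3Nm$ and has residue outside $I\cup\{0\}$.

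If $u\notin I$, take $n=0$. If $u\in I$, then $e\ge b_u$, since otherwise $b_u-m-e\in\langle m\rangle$, contrary to \eqref{eq:obst}. Hence $0\le b_i-e=O(1)$, and likewise for $j$. We may assume that $i\ne u$. As $|i-u|<m/4$, the progression $u+n(i-u)$ first leaves $I$ at some $n\le m$, and at an integer in $(0,3m/4)$. For this $n$ we have $e+n(b_i-e)=2Nm+O(1)$, which proves the claim.

The obstacle $z$ in (c) with the same residue now satisfies $z-e\in n(b_i-e)+\langle m\rangle\subseteq T$, contradicting \eqref{eq:obst}. So $u=0$. If $e>0$, then $2b_i-m-e=2(b_i-e)+(e-m)\in T$, which is again a contradiction. Thus $e=0$. Then $b_i+b_j\in T$ is not an obstacle, so $i$ and $j$ lie in the same interval.
\end{proof}

\begin{cor}\label{cor:copies}
For all $m\ge2$ and $c\ge1$ we have $\rho(m)\ge\lfloor(m-13)/8\rfloor$ and
$$
\frac{m-5}{16c+8}\le\max_S\frac{\rr_c(S)}{\rr(S)}\le\max_S\frac{\rr^*_c(S)}{\rr(S)}\le1+\frac m{4c},
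$$
where $S$ ranges over the numerical semigroups with multiplicity $m$.
\end{cor}

\begin{proof}
For the first assertion take $s=2$ in Theorem \ref{theo:blocks}. For the second, let $k=2c$ and $s=\lfloor(m-5)/(8c+4)\rfloor$. If $s\le1$, the lower bound is less than $1$. Otherwise the theorem gives a ratio of at least $(s+1)/2$. The upper bound is Proposition \ref{prop:upper}.
\end{proof}

\begin{rem}[Computational complexity]
By Corollary \ref{cor:half}, the compact model becomes exact when each block is repeated $\lfloor m/2\rfloor$ times. It then has $O(m^3)$ variables, so Lenstra's algorithm \cite{L} solves it in polynomial time for fixed $m$. Thus the polynomiality asserted in \cite{BP} remains true. By Corollary \ref{cor:copies}, $o(m)$ copies of each block do not even give a bounded ratio. These lower bounds do not apply to methods that leave the Frobenius numbers unrestricted, such as a set covering over all $m$-irreducible oversemigroups.
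\end{rem}

\section{Prime multiplicities and the size of the Kunz-coordinates}\label{sec:prime}

We now show that the constant $1/2$ in Corollary \ref{cor:half} cannot be improved. For this, the pairing of opposite residues used in Lemma \ref{lem:half} must be essentially the only one possible. Sparse random obstacles separate two residues whose quotient is not a fraction with small terms. Pairs such as $\{x,2x\}$ need a second set of obstacles, which is almost invariant under multiplication by small integers. We build it from a box of prime exponents, the standard example of a multiplicative F{\o}lner set \cite{Fo}.

\begin{theo}\label{theo:prime}
Let $0<\varepsilon<1/2$. For every sufficiently large prime $p$, there is a numerical semigroup $S$ with multiplicity $p$ and Kunz-coordinates $O(\varepsilon^{-1}\log p)$ such that
$$
\rr(S)=\rho(S)\ge(1/2-\varepsilon)p .
$$
Moreover, $\rr_c(S)\ge2\rr(S)-c$ for $1\le c\le\rr(S)$. In particular, $\rho(p)/p\to1/2$ as $p\to\infty$ through the primes.
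\end{theo}

\begin{proof}
\emph{Parameters.} Put $\delta=\varepsilon/15$, and choose an integer $K\ge2$ with $\sum_{h>K}4he^{-\delta h/4}\le\delta$. For an integer $J$, let $Q$ be the set of primes in $(J,(1+\delta/2)J]$. By the prime number theorem, we can fix $J$ so large that
\begin{equation}\label{eq:J}
2K+K^2<\delta^2J/4\qquad\text{and}\qquad Ke^{-\delta\#Q}\le\delta .
\end{equation}
Let $P$ be the set of integers $\pm\prod\pi^{a_\pi}$, where $\pi$ runs over the primes up to $J$ and $0\le a_\pi<E$. The set $P'=\bigcup_{j=1}^JjP$ has at most $(1+J/E)^J\#P$ elements. Fix $E$ so that $\#P'\le2\#P$. The set of products $QP$ has exactly $\#Q\,\#P$ elements.

Put $M=\lceil8\delta^{-1}\log p\rceil$ and $L=4M$. Take $p$ so large that $J<M$ and $2M^2<p$, and that the elements of $P'\cup QP$ are nonzero and distinct modulo $p$.

For $x\in\Fp$, let $b(x)$ be its representative in $(p,2p)$. The \emph{height} of $\lambda\in\Fp$ is the least $h$ such that $\lambda=u/v$ for some integers $1\le|u|,v\le h$. At most $4h$ elements have height $h$.

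\emph{The random choice.} Put each element of $\Fp$ in a set $Y$ with probability $\delta/\#P$, and in a set $R_2$ with probability $\delta/M$, all independently. Let
$$
R_1=\{r\in\Fp:rP\cap Y\ne\emptyset\},
$$
so that $R_1=-R_1$. We call $x\in\Fp$ \emph{good} if:
\begin{enumerate}
\item $b(x)\le(2-\delta)p$, and $jx\ne1$ for $1\le|j|\le2L$;
\item $jx\notin R_1$ for $1\le|j|\le J$, and $jx\notin R_2$ for $1\le|j|\le L$;
\item for each $1\le v\le K$ there is a $q\in Q$ with $qx/v\in R_1$;
\item for each $\lambda$ of height greater than $K$ there are $0\le i,j<M$ with $(i+j\lambda)x\in R_2$.
\end{enumerate}
Condition (1) fails for at most $\delta p+4L$ elements. For a fixed $x$, condition (2) fails with probability at most $\delta\#P'/\#P+2L\delta/M\le10\delta$. If (3) fails, then $Y$ is disjoint from one of the $K$ sets $(x/v)QP$. This has probability at most $Ke^{-\delta\#Q}\le\delta$.

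For (4), let $\lambda$ have height $h>K$, and let $D=\{i+j\lambda:0\le i,j<M\}$. If two distinct points $(i,j)$ give the same value, their difference $(i',j')$ satisfies $i'+j'\lambda=0$, so its maximum norm is at least $h$. Hence $\#D=M^2$ if $h\ge M$.

Let $h<M$. The determinant of two such differences is divisible by $p$ and has absolute value less than $2M^2<p$, so it vanishes. The points giving a fixed value are therefore collinear, and there are at most $1+M/h\le2M/h$ of them. In both cases $\#(D\setminus\{0\})\ge M\min\{h,M\}/4$. Thus (4) fails with probability at most
$$
\sum_{h>K}4he^{-\delta h/4}+pe^{-\delta M/4}\le\delta+1/p .
$$

For large $p$, the expected number of elements that are not good is at most $14\delta p$. Fix a choice for which this bound holds, and let $X$ be the set of those $x$ such that $x$ and $-x$ are both good. Then $k=\#X/2\ge(1/2-\varepsilon)p$ for large $p$.

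\emph{The family.} Let $F=2Lp+1$. The obstacles are $1,\dots,p-1$, the integers in $((J-1)p,Jp)$ with residue in $R_1$, and the integers in $((L-1)p,Lp)$ with residue in $R_2$. Consider the $k$ sets $\{b(x),b(-x)\}$ with $x\in X$.

Since $b(x)+b(-x)=3p$, every element of $\langle p,b(x),b(-x)\rangle$ outside $\langle p\rangle$ lies in $nb(\pm x)+\langle p\rangle$ for some $n\ge1$. Such an element exceeds $np$ and has residue $\pm nx$. It is not an obstacle by (2), and it is not $F$ by (1). So the sets are admissible.

\emph{Rigidity.} Let $T\supseteq S_0$ be $p$-irreducible and miss $F-b(x)$ and $F-b(y)$, where $x\neq y$ are in $X$. By Lemma \ref{lem:test}, $\F(T)=F$, and $T$ contains $b(x)$ and $b(y)$ but no obstacle. As $p\in T$, no element of $T$ below $Jp$ has residue in $R_1$, and no element below $Lp$ has residue in $R_2$. Suppose that $\lambda=y/x\ne\pm1$.

If $\lambda$ has height greater than $K$, then (4) gives an element $ib(x)+jb(y)<4Mp=Lp$ of $T$ with residue in $R_2$, a contradiction.

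Otherwise, exchanging $x$ and $y$ if necessary, we can write $\lambda=u/v$ with $u,v$ coprime and $1\le v<|u|\le K$. Let $\sigma$ be the sign of $u$, and let $q$ be given by (3) for $x$ and $v$. Choose $0\le i<|u|$ with $iv\equiv\sigma q\pmod{|u|}$, and put $j=(q-\sigma iv)/|u|$. Then $iv+ju=\sigma q$, so $ix+jy=\sigma qx/v\in R_1$. Since $q>K^2$ and $|u|\ge2$, we have $0\le j\le(q+K^2)/2$. By (1) and \eqref{eq:J},
$$
ib(x)+jb(y)\le2Kp+(1-\delta/2)(q+K^2)p\le\big(2K+K^2+(1-\delta^2/4)J\big)p<Jp .
$$
This is again a contradiction. Hence $y=-x$, and the family is rigid.

Lemma \ref{lem:rigid} with $s=2$ now gives $S$. Its largest Kunz-coordinate is $2L+1=O(\varepsilon^{-1}\log p)$. The last assertion follows by Corollary \ref{cor:half}.
\end{proof}

The coordinates in Theorem \ref{theo:prime} cannot be bounded independently of $p$. To see this we use two results on progressions. Szemer\'edi's theorem \cite{Sz} states that, for fixed $\eta>0$ and $t$ and for large $N$, every subset of $\{1,\dots,N\}$ with at least $\eta N$ elements contains a $t$-term arithmetic progression. Behrend \cite{Be} constructed subsets of $\{1,\dots,N\}$ with $N\exp(-O(\sqrt{\log N}))$ elements and no $3$-term progression. The averaging step below is related to the use of progressions in the Erd\H{o}s--Moser problem on sum-free subsets (see \cite{SSV}).

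\begin{theo}\label{theo:bounded}
Fix $q$, and let $m\to\infty$. If $S$ has multiplicity $m$ and Kunz-coordinates at most $q$, then every Frobenius number occurs $o(m)$ times in every minimal decomposition of $S$, uniformly in $S$. On the other hand, for every large $m$ there is an $S$ with multiplicity $m$, Kunz-coordinates at most $9$, and $\rho(S)\ge m\exp(-O(\sqrt{\log m}))$.
\end{theo}

\begin{proof}
Let $T_1,\dots,T_n$ be the components with Frobenius number $F$ in a minimal decomposition. We may assume that $2m<F<qm$. Put $U=\bigcap_lT_l$ and $W=(\bigcup_lT_l)\cap[m,F]$. Then $U+\langle w\rangle$ misses $F$ for each $w\in W$.

Fix $t$ and $\eta$. Suppose that $W$ contains a progression $a,a+d,\dots$ with $q!\,t$ terms, and let $B=\{a+q!\,jd:0\le j<t\}$. For $1\le\nu\le q$, the average of $\nu$ elements of $B$, with repetitions allowed, is a term $w$ of the progression. So their sum lies in $\langle w\rangle$. A sum of more than $q$ elements of $B$ exceeds $F$. Hence $U+\langle B\rangle$ misses $F$.

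For large $m$, Szemer\'edi's theorem lets us remove such sets $B$ from $W$ until fewer than $\eta qm$ elements remain. Treating these as singletons, we cover $W$ by at most $qm(1/t+\eta)$ sets $B$ with $F\notin U+\langle B\rangle$. Complete each $U+\langle B\rangle$ by Lemma \ref{lem:complete}. As in Lemma \ref{lem:half}, the resulting semigroups have intersection $U$. By minimality $n\le qm(1/t+\eta)$, which proves the first assertion.

For the second, take a Behrend set $A$ of integers in $(m/10,m/9)$. Let $b(x)\in(m,2m)$ represent the class of $x$ modulo $m$, and let $F=8m+1$. The obstacles are $1,\dots,m-1$ and the sums $b(y)+b(y')$ with $y,y'\in A\cup(-A)$ and $y'\ne\pm y$.

We check that $\{b(x),b(-x)\}$ is admissible for $x\in A$. An element of $nb(\pm x)+\langle m\rangle$ with $n\ge1$ can be an obstacle only if $n\le3$ and $nx=|y+y'|$ for some such $y,y'$. Comparing sizes shows that $n=2$ and that $y,y'$ have the same sign. Then $|y|,x,|y'|$ is a $3$-term progression in $A$, which is impossible. The element can equal $F$ only if $n\le8$ and $\pm nx\equiv1\pmod m$. This is impossible for large $m$, since $m/10<nx<8m/9$.

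These $\#A$ sets form a rigid family by Lemma \ref{lem:test}, and Lemma \ref{lem:rigid} completes the proof.
\end{proof}

\section{Decomposing into symmetric numerical semigroups}\label{sec:sym}

If all components are required to be symmetric with the same Frobenius number, the extremal problem can be solved exactly for every multiplicity.

\begin{theo}\label{theo:sym}
Let $m\ge2$. Every intersection of symmetric numerical semigroups with multiplicity $m$ and a common Frobenius number is an intersection of at most $\lfloor m/2\rfloor$ such semigroups. There is one that is not an intersection of fewer than $\lfloor m/2\rfloor$ symmetric numerical semigroups with a common Frobenius number, whatever their multiplicities.
\end{theo}

\begin{proof}
The first assertion follows from Lemma \ref{lem:half} and Proposition \ref{prop:known}(2). For the second, we may assume that $m\ge3$. Let $\Lambda$ be a large multiple of $2m$; implied constants below depend only on $m$. For each divisor $n\ge2$ of $m$, put $z_n=\Lambda^n+m/n$. This number has order $n$ in the additive group $\Z/m\Z$. Let $F=z_m$, and let the other $z_n$ be the obstacles.

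There are exactly $\lfloor m/2\rfloor$ reduced fractions $\ell/n\in[1/2,1)$ with $n\mid m$. For each of them, let $b=b_{\ell/n}$ be the least integer greater than $z_n/\ell$ that has order $n$ in $\Z/m\Z$ and satisfies $\ell b\equiv z_n\pmod m$. It exists because $\ell$ is coprime to $n$, and $b=z_n/\ell+O(1)$.

The set $\{b\}$ is admissible. Indeed, if $n'<n$, then $z_{n'}$ is smaller than $b$ and is not a multiple of $m$. If $n'>n$, then $z_{n'}$ is not in the subgroup of $\Z/m\Z$ generated by $b$. Finally, if $j\ge0$ and $jb\equiv z_n$, then $j\ge\ell$, so $jb>z_n$.

We claim that no two distinct numbers $b=b_{\ell/n}$ and $b'=b_{\ell'/n'}$ form an admissible set. Assume that $n'\le n$. It suffices to find $u,v\ge0$ and a divisor $N\geq 2$ of $m$ such that $ub+vb'\equiv z_N\pmod m$ and $ub+vb'\le z_N$.

\emph{Case 1: $n'\nmid n$.} Let $N=\operatorname{lcm}(n,n')>n$. Then $b$ and $b'$ generate the subgroup of order $N$, so $ub+vb'\equiv z_N$ for some $0\le u,v<m$. This sum is $O(\Lambda^n)$, and hence less than $z_N$.

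\emph{Case 2: $n'\mid n$ and $n'<n$.} Put $u=\ell-n/n'$, which is nonnegative because $\ell\ge n/2$. The element $(n/n')b$ has order $n'$, so it is congruent to $vb'$ for some $0\le v<m$. Then $ub+vb'\equiv\ell b\equiv z_n$, and
$$
ub+vb'\le(1-1/m)z_n+O(\Lambda^{n-1})<z_n .
$$

\emph{Case 3: $n'=n$.} Here $n/2<\ell,\ell'<n$ and $\ell\ne\ell'$, so neither of $\ell,\ell'$ divides the other. Write $\ell=g\alpha$ and $\ell'=g\beta$ with $\alpha,\beta\ge2$ coprime, and let $d=g\alpha\beta$. Since $\alpha\beta\ge\alpha+\beta$,
$$
(d-n)-(\alpha\beta-\alpha-\beta)\ge g(\alpha+\beta)-n=\ell+\ell'-n>0 .
$$
The Frobenius number of $\langle\alpha,\beta\rangle$ is $\alpha\beta-\alpha-\beta$ (see \cite{RG}). Hence $d-n=u\beta+v\alpha$ for some $u,v\ge0$, and
$$
d(ub+vb')=u\beta\,\ell b+v\alpha\,\ell'b'\equiv(d-n)z_n\equiv dz_n\pmod m .
$$
As $d$ is coprime to $n$, we can cancel it in the subgroup of order $n$. Thus $ub+vb'\equiv z_n$. Moreover, $u/\ell+v/\ell'=1-n/d<1-1/m$, because $d<n^2$. So $ub+vb'\le(1-1/m)z_n+O(1)<z_n$, and the claim is proved.

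For each of the $\lfloor m/2\rfloor$ numbers $b$, choose a symmetric semigroup containing $S_0\cup\{b\}$, with multiplicity $m$ and Frobenius number $F$. Let $S$ be their intersection. Consider any expression of $S$ as an intersection of symmetric semigroups with a common Frobenius number, which must be $F$. Each $F-b$ is missed by some component, and by symmetry that component contains $b$. Every component contains $S_0$ and misses $F$, so by the claim it contains at most one of the numbers $b$. Hence there are at least $\lfloor m/2\rfloor$ components.
\end{proof}

\end{document}
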